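\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A resonance inequality for super-exponential periodic stabilization of null controllable parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $y'=(A+D(t))y+Bu$, where $A$ is a negative self-adjoint operator with Weyl asymptotics, $B$ is bounded, $D(\cdot)$ is bounded and periodic, and the system is null controllable on every time interval with bounded controls. We prove that a resonance inequality for $(A,B)$ yields \emph{one} bounded periodic linear feedback under which all solutions decay faster than every exponential. When $D=0$, the inequality is also necessary. For the Dirichlet heat equation on a cube, with any bounded periodic potential and any nonempty open control region, such a feedback exists if and only if the dimension is at least three. It exists on every bounded convex or $C^2$ domain if it is only required to be bounded from $H^1_0$ to $L^2$.
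\end{abstract}

\section{Introduction}

\paragraph{Control system.}
Let $Y$ and $U$ be real separable Hilbert spaces, and let $T>0$. We study the system
\begin{equation}\label{sys}
y'(t)=(A+D(t))y(t)+Bu(t),\qquad t\ge0,
\end{equation}
under three hypotheses.
\begin{enumerate}[($H_1$)]
\item The operator $\Lambda\triangleq-A$ is self-adjoint, has compact resolvent, and satisfies $\Lambda\ge I$. For some $\beta>0$, its eigenvalues $\lambda_1\le\lambda_2\le\cdots$ satisfy $\lim_{k\to\infty}\lambda_k/k^\beta\in(0,\infty)$.
\item We have $B\in\mathcal L(U,Y)$, and $D(\cdot)$ is a bounded, strongly measurable, $T$-periodic function with values in $\mathcal L(Y)$.
\item Whenever $0\le t_0<t_1$, each state at time $t_0$ can be steered to $0$ at time $t_1$ by some $u\in L^\infty(t_0,t_1;U)$.
\end{enumerate}
We fix an orthonormal basis $\{e_k\}$ with $\Lambda e_k=\lambda_ke_k$, and set $V\triangleq\dom\Lambda^{1/2}$.

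\paragraph{Concepts on the stabilization.}
Let $\alpha\in[0,1/2]$.
\begin{itemize}
\item A \emph{feedback of order $\alpha$} is a $T$-periodic family $K(\cdot)$ for which $K(\cdot)\Lambda^{-\alpha}$ is a bounded, strongly measurable, $\mathcal L(Y,U)$-valued function. Its \emph{gain} is $\sup_t\|K(t)\Lambda^{-\alpha}\|$. A feedback of order $0$ is called \emph{bounded}.
\item We write $D_K\triangleq D+BK$. The evolution system of $A+D_K(\cdot)$ is $\Phi_K(\cdot,\cdot)$, and its Poincar\'e map is $P_K\triangleq\Phi_K(T,0)$. The feedback \emph{achieves the rate} $\omega$ if $\|\Phi_K(t,s)\|\le Me^{-\omega(t-s)}$ for some $M$ and all $t\ge s\ge0$.
\item The pair $(A,B)$ satisfies the \emph{resonance inequality of order $\alpha$} if there is $C_*>0$ so that, for each $\nu\ge1$, \emph{some} nonzero $\psi\in\dom A$ satisfies
\begin{equation}\label{res}
\|\psi\|+\nu^{-\alpha}\|(A+\nu)\psi\|\le C_*\|B^*\psi\|.
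\end{equation}
This asks for one well observed approximate eigenvector at each level $\nu$.
\end{itemize}

\paragraph{Main results.}
A null controllable system can be stabilized at every rate, by a feedback that depends on the rate. We ask when one feedback achieves all rates.

\begin{theorem}\label{th1}
Suppose that $(H_1)$--$(H_3)$ hold with $D=0$. Then the following are equivalent.
\begin{enumerate}[($E_1$)]
\item For every $T>0$ and every $D(\cdot)$ satisfying $(H_2)$--$(H_3)$, there are a bounded $T$-periodic feedback $K(\cdot)$ and $M,c>0$ so that
\begin{equation}\label{decay}
\|\Phi_K(t,s)\|\le Me^{-c(t-s)^{1+\beta}}\qquad\text{for all }t\ge s\ge0.
\end{equation}
\item For $D=0$, there are $T,\kappa>0$ so that each rate is achieved by a bounded $T$-periodic feedback of gain at most $\kappa$.
\item The pair $(A,B)$ satisfies the resonance inequality of order $0$.
\end{enumerate}
\end{theorem}

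The main implication is $(E_3)\Rightarrow(E_1)$, and it holds for every order.

\begin{theorem}\label{th2}
Suppose that $(H_1)$--$(H_3)$ and the resonance inequality of order $\alpha\in[0,1/2]$ hold. Then some feedback of order $\alpha$ satisfies \eqref{decay}.
\end{theorem}

We apply these results to the heat equation
\begin{equation}\label{heat}
y_t-\triangle y+a(x,t)y=\chi_{\mathcal O}u\ \text{ in }\Omega\times(0,\infty),\qquad y=0\ \text{ on }\partial\Omega\times(0,\infty),
\end{equation}
with $Y=L^2(\Omega)$, $U=L^2(\mathcal O)$ and $\Lambda=I-\triangle$.

\begin{theorem}\label{th3}
Let $\Omega\subset\mathbb R^d$ be a bounded domain which is convex or of class $C^2$. Let $\mathcal O\subset\Omega$ be open and nonempty, and let $a\in L^\infty(\Omega\times(0,\infty))$ be $T$-periodic in time.
\begin{enumerate}[(i)]
\item Some $T$-periodic feedback, uniformly bounded from $H^1_0(\Omega)$ to $L^2(\mathcal O)$, gives
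\begin{equation}\label{heatdecay}
\|y(t)\|_{L^2}\le Me^{-c(t-s)^{1+2/d}}\|y(s)\|_{L^2}\qquad\text{for all solutions and all }t\ge s\ge0.
\end{equation}
When $d=1$, no feedback of order $\alpha<1/2$ does so.
\item If $\Omega=(0,\pi)^d$ and $d\ge3$, some $T$-periodic feedback, uniformly bounded from $L^2(\Omega)$ to $L^2(\mathcal O)$, gives \eqref{heatdecay}.
\item If $\Omega=(0,\pi)^d$ and $d\le2$, then for each $\kappa$, the rates achieved by bounded feedbacks of gain at most $\kappa$ are bounded above.
\end{enumerate}
\end{theorem}

We add some notes on these theorems and on earlier work.
\begin{itemize}
\item Our starting point is the paper of Xu \cite{Xu}. It characterizes periodic stabilization by a detectability inequality, extending \cite{TWX}, and uses that inequality to measure the gap between stabilization and null controllability. Stabilization at every rate, with a feedback depending on the rate, is characterized in \cite{LWXY}. Criteria of this kind cannot decide our question; see Subsection \ref{sub-det}.
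\item For the locally controlled heat equation, the feedbacks of rate $\omega$ in \cite{Xiang,XXZ} come with bounds of the form $e^{C\sqrt\omega}$. The finite time laws in \cite{CN,Xiang} and the hyperexponential law in \cite{Hyp} use gains that tend to infinity. In Theorem \ref{th3}(ii), one finite gain suffices. Time dependence is essential: when $D=0$, a constant feedback needs a gain growing at least linearly in $\omega$ (Proposition \ref{static}).
\item The closest result known to us is due to Eden, Kalantarov and Zelik \cite[Proposition 2.1]{EKZ}, who refine earlier counterexamples to Floquet theory. When the gaps $\lambda_{k+1}-\lambda_k$ are bounded, they construct a bounded periodic perturbation of $A$ with decay $e^{-ct^2}$. In our terms this is the case $B=I$. Their perturbation rotates every eigenvector into its neighbours, which requires independent action on all modes. We use their rotations on a thin set of modes only, selected by a consequence \cite{BL} of the Kadison--Singer theorem \cite{MSS}.
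\item The remaining Floquet multipliers are removed by a rank-one change of the Poincar\'e map. The partial fraction identity behind this step was used for self-adjoint operators by Baranov and Yakubovich \cite{BY}. We have to make it available for a Poincar\'e map that is not normal, and to realize the change by a state feedback. The necessity proof adapts a determinant argument of Markus and Matsaev \cite{MM}.
\item Our feedbacks have infinite rank and are not explicit. We do not claim that the exponent $1+\beta$ is optimal, nor that $(E_3)$ is necessary for an individual $D\neq0$. We do not decide $(E_3)$ for the heat equation on a general domain.
\end{itemize}

Section 2 contains the proofs of Theorems \ref{th1} and \ref{th2}. Section 3 discusses two obstructions and detectability, and proves Theorem \ref{th3}.

\section{Proofs of Theorems \ref{th1} and \ref{th2}}

For any feedback of order $\alpha\le1/2$, there is $b$ so that
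\begin{equation}\label{b}
\|D_K(t)y\|\le b\|\Lambda^{1/2}y\|,\qquad y\in V.
\end{equation}
Hence the standard variational theory applies to $y'=(A+D_K)y+f$ with $f\in L^2_{loc}(Y)$. Data in $Y$ give solutions in $C(Y)\cap L^2_{loc}(V)$. Data in $V$ give solutions in $H^1_{loc}(Y)\cap L^2_{loc}(\dom A)\cap C(V)$. In particular, for $t>s$ the operator $\Phi_K(t,s)$ maps $Y$ into $V$ and is compact.

We write $x\otimes\eta$ for the map $z\mapsto\langle z,\eta\rangle x$, and extend $\langle\cdot,\cdot\rangle$ \emph{bilinearly} to the complexification of $Y$. Let $P$ be a trace class operator. Its singular values are denoted by $s_k(P)$. Its \emph{multipliers} $d_k$ are its nonzero complex eigenvalues, repeated according to algebraic multiplicity. We use the following facts from \cite{GK,Simon}: the Fredholm determinant is continuous in the trace norm, and
\begin{gather}
\det(I-zP)=\prod_k(1-zd_k)=\sum_{k\ge0}(-z)^k\tr\wedge^kP,\label{det1}\\
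|\det(I-zP)|\,\|(I-zP)^{-1}\|\le\prod_k\bigl(1+|z|s_k(P)\bigr).\label{det2}
\end{gather}
Unnumbered constants $C,c>0$ may depend on everything except the running indices.

The first lemma is a $k$-dimensional form of the Dirichlet quotient estimate of \cite{BT}.

\begin{lemma}\label{vol}
Let $S\subset V$ be a subspace of dimension $k$, and let $S(t)\triangleq\Phi_K(t,0)S$. Suppose that \eqref{b} holds for $y\in S(t)$, $t\ge0$. Then $\dim S(t)=k$. Let $v(t)$ be the factor by which $\Phi_K(t,0)$ multiplies $k$-dimensional volume on $S$. Let $q(t)\triangleq\sum_i\|\Lambda^{1/2}y_i\|^2$, where $\{y_i\}$ is an orthonormal basis of $S(t)$. Then, almost everywhere,
\begin{equation}\label{volineq}
q'\le\frac{b^2}2q,\qquad\Bigl|\frac{v'}v+q\Bigr|\le\frac q2+\frac{kb^2}2.
\end{equation}
Moreover, there is $c_1>0$, depending only on $A$ and $T$, so that for every feedback $K$,
\begin{equation}\label{upper}
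s_k(P_K)\le Ce^{-c_1k^\beta},\qquad|d_k|\le Ce^{-c_1k^\beta},
\end{equation}
where the multipliers of $P_K$ are ordered by nonincreasing modulus.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_k$ be the solutions starting from an orthonormal basis of $S$. Let $\mathcal G$ and $\mathcal Q$ be the Gram matrices of $\{y_i\}$ and $\{\Lambda^{1/2}y_i\}$. While $\det\mathcal G>0$, the functions $v=(\det\mathcal G)^{1/2}$ and $q=\tr(\mathcal G^{-1}\mathcal Q)$ are locally absolutely continuous. A constant change of basis affects neither $v'/v$ nor $q$, so we may assume $\mathcal G=I$ at the time considered. Let $\pi$ be the orthogonal projection onto $S(t)^\perp$. Then
\[
\frac{v'}v=-q+\sum_i\langle D_Ky_i,y_i\rangle,\qquad
q'=2\sum_i\langle\pi\Lambda y_i,-\Lambda y_i+D_Ky_i\rangle\le\frac12\sum_i\|D_Ky_i\|^2.
\]
These give \eqref{volineq}, which in turn prevents $v$ from vanishing.

Since $q\ge\lambda_1+\dots+\lambda_k$, we get $v(T)\le\exp(-c_1k^{1+\beta}+kb^2T/2)$, where
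$c_1\triangleq\frac T2\inf_kk^{-1-\beta}\sum_{j\le k}\lambda_j>0$. The supremum of $v(T)$ over all $S$ is $s_1\cdots s_k$. This product dominates $s_k^k$, and it dominates $|d_k|^k$ by Weyl's inequality. Hence \eqref{upper} holds.
\end{proof}

The second lemma describes changes of the evolution operator that a feedback can produce.

\begin{lemma}\label{real}
Suppose that $(H_1)$--$(H_3)$ hold. Let $K$ be a feedback of order $\alpha$, let $0\le t_0<t_1\le T$, and let $E\triangleq\Phi_K(t_1,t_0)$.
\begin{enumerate}[(i)]
\item For each $z\in Y$, there is $g\in L^\infty(t_0,t_1;U)$ with $\int_{t_0}^{t_1}\Phi_K(t_1,s)Bg(s)\,ds=Ez$ and $\|g\|_{L^\infty}\le C\|z\|$, where $C$ is independent of $z$.
\item Let $G\in L^\infty(t_0,t_1;\mathcal L(Y,U))$ and $X(t)\triangleq\int_{t_0}^t\Phi_K(t_1,s)BG(s)\,ds$. Suppose that $I+X(t)$ is invertible for all $t\in[t_0,t_1]$. Then some feedback $\widetilde K$ of order $\alpha$, equal to $K$ on $[0,T]\setminus(t_0,t_1)$, satisfies $\Phi_{\widetilde K}(t_1,t_0)=(I+X(t_1))E$.
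\item If $F$ has sufficiently small trace norm, then some such $\widetilde K$ satisfies $\Phi_{\widetilde K}(t_1,t_0)=E(I+FE)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start from $z$ and follow the closed loop until some $t'\in(t_0,t_1)$. The state is then in $V$. Steer it to zero on $[t',t_1]$ by a bounded control $u$ of \eqref{sys}. The trajectory $y$ is continuous in $V$ on $[t',t_1]$, so $Ky$ is bounded there. Take $g=0$ before $t'$ and $g=Ky-u$ after $t'$. This gives the identity. The pairs $(z,g)$ satisfying it form a closed subspace of $Y\times L^\infty$, so the open mapping theorem gives the bound.

(ii) Let $y$ solve $y'=(A+D_K)y+BG(t)Ez$ with $y(t_0)=z$. Then $\Phi_K(t_1,t)y(t)=(I+X(t))Ez$. Thus $y$ is the closed-loop solution for
\[
\widetilde K(t)\triangleq K(t)+G(t)(I+X(t))^{-1}\Phi_K(t_1,t),\qquad t\in(t_0,t_1).
\]
The added term is bounded, because $X(\cdot)$ is norm continuous.

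(iii) Write $F=\sum_js_jf_j\otimes f_j'$ with unit vectors $f_j,f_j'$ and $s_j=s_j(F)$. Let $g_j$ be given by (i) for $z=f_j$, and put $G\triangleq\sum_js_jg_j\otimes f_j'$. Then $X(t_1)=EF$ and $\|X(t)\|\le C\sum_js_j<1$. Now apply (ii).
\end{proof}

The third lemma is the selector theorem of Bownik and Londner \cite{BL}, which we quote.

\begin{lemma}\label{sel}
Let $\{u_n\}_{n\ge1}$ be a Bessel sequence in a Hilbert space, with $\inf_n\|u_n\|>0$. Then there are $r\in\mathbb N^+$, $c>0$ and indices $n_i\in\{(i-1)r+1,\dots,ir\}$, $i\ge1$, so that $\|\sum_ia_iu_{n_i}\|^2\ge c\sum_i|a_i|^2$ for all finite sums.
\end{lemma}

\emph{From here to the end of the proof of Theorem \ref{th2}, we assume the hypotheses of that theorem. All feedbacks have order $\alpha$.} We build four feedbacks $K_1,\dots,K_4$ in turn, and write $\Phi_i,P_i$ for $\Phi_{K_i},P_{K_i}$. The first one creates a weighted shift on a thin set of modes. An integer $p$, to be fixed at the end, measures how thin this set is.

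\begin{lemma}\label{ladder}
There are $b_0,c_0>0$ so that for each integer $p\ge2$, there are an orthonormal sequence $\{\ell_m\}_{m\ge1}$ and a feedback $K_1$ with the properties below. Here $L$ is the closed span of $\{\ell_m\}$, $\Pi$ is the orthogonal projection onto $L$, and $Y_0\triangleq L^\perp$.
\begin{enumerate}[(i)]
\item We have $\Phi_1(t,s)Y_0\subset Y_0$, and $\|D_{K_1}(t)y\|\le b_0\|\Lambda^{1/2}y\|$ for $y\in Y_0\cap V$.
\item For each $k$, $\dim\bigl(Y_0\cap\spn\{e_1,\dots,e_{2k}\}\bigr)\ge k$.
\item We have $\Pi P_1=N\Pi$, where $N\in\mathcal L(L)$ satisfies, for all $n\ge0$,
\[
\|N^{n+1}\|\le\exp(-c_0p^\beta n^{1+\beta}),\qquad\langle N^{n+1}\ell_1,\ell_1\rangle=0.
\]
\item There is $g_0\in U$ so that $\Phi_1(T,s)^*\ell_1=\ell_1$ and $\Pi\Phi_1(T,s)Bg_0=\ell_1$ for all $s\in[T/2,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. The modes.} By \eqref{res}, $C_*\|B\|\ge1$. Set
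\[
h\triangleq2C_*^2\|B\|^2,\qquad\nu_n\triangleq(4hn)^{1/(1-\alpha)},\qquad I_n\triangleq[\nu_n-h\nu_n^\alpha,\ \nu_n+h\nu_n^\alpha].
\]
We have $\nu_{n+1}-\nu_n\ge\nu_n/n=4h\nu_n^\alpha$ and $\nu_{n+1}^\alpha\le2\nu_n^\alpha$. So the intervals $I_n$ are disjoint, and $I_n\subset[3\nu_n/4,5\nu_n/4]$.

Let $\psi$ be a unit vector satisfying \eqref{res} with $\nu=\nu_n$. Then $\|B^*\psi\|\ge1/C_*$, while the spectral component of $\psi$ outside $I_n$ has norm at most $C_*\|B\|/h=1/(2C_*\|B\|)$. Hence the spectral subspace of $\Lambda$ for $I_n$ contains a unit vector $f_n$ with $\|B^*f_n\|\ge1/(2C_*)$.

The $f_n$ are orthonormal, so $\{B^*f_n\}$ is a Bessel sequence. Take $\{n_i\}$ from Lemma \ref{sel}, and put
\[
\ell_m\triangleq f_{n_{pm}},\qquad\mu_m\triangleq\nu_{n_{pm}}.
\]
Then $B^*$ is bounded below on $L$, uniformly in $p$. Thus $\Pi B$ has a right inverse $B^+:L\to U$ whose norm is bounded independently of $p$. Since $n_{p(m+1)}-n_{pm}\le(p+1)r$, we have
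\begin{equation}\label{step}
\mu_{m+1}-\mu_m\le C\mu_m^\alpha.
\end{equation}
Each $I_n$ contains an eigenvalue, and $n_{pm}\ge pm$. Therefore $\ell_m$ is orthogonal to $e_1,\dots,e_{pm-1}$, and $\mu_m\ge\lambda_{pm-1}$. In particular, $\ell_m$ is orthogonal to $e_1,\dots,e_{2k}$ when $m>k$. This proves (ii).

\emph{Step 2. The feedback.} Group the indices into pairs $(m,m+1)$, with $m$ odd when $t\in[0,T/2)$ and $m$ even when $t\in[T/2,T)$. For $w=\sum_mw_m\ell_m$, define $J(t)w$ on each pair by
\[
(Jw)_m\triangleq-\frac\pi Tw_{m+1},\qquad(Jw)_{m+1}\triangleq\frac\pi Tw_m+(\mu_{m+1}-\mu_m)w_{m+1}.
\]
On $[T/2,T)$ the index $1$ is unpaired, and we set $(Jw)_1\triangleq\mu_1w_1$. Define
\[
Ry\triangleq\sum_m\langle y,(\Lambda-\mu_m)\ell_m\rangle\ell_m,\qquad
K_1(t)\triangleq B^+\bigl(R-\Pi D(t)+J(t)\Pi\bigr).
\]
The vectors $\Lambda^{-\alpha}(\Lambda-\mu_m)\ell_m$ are mutually orthogonal with norms at most $2h$, so $\|Ry\|\le2h\|\Lambda^\alpha y\|$. The vectors $\mu_m^\alpha\Lambda^{-\alpha}\ell_m$ are also orthogonal and bounded, so \eqref{step} gives $\|J(t)\Pi y\|\le C\|\Lambda^\alpha y\|$. Hence $K_1$ has order $\alpha$. The term $J\Pi$ vanishes on $Y_0$, which gives the bound in (i) with $b_0$ independent of $p$.

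\emph{Step 3. The closed loop.} The coordinates $w_m=\langle y,\ell_m\rangle$ of a closed-loop solution satisfy $w_m'=-\mu_mw_m+(Jw)_m$. So $\Pi y$ evolves independently of $(I-\Pi)y$, and $Y_0$ is invariant. On $[T/2,T]$ the coordinate $w_1$ is constant and is decoupled from the other $w_m$. This gives (iv) with $g_0\triangleq B^+\ell_1$.

In each half period, the pair $(w_m,w_{m+1})$ is rotated by $\pi/2$ and multiplied by $e^{-\mu_mT/2}$. Hence $N\ell_m=\rho_m\ell_{\sigma(m)}$, where $|\rho_m|\le e^{-\mu_{m-1}T/2}$ (with $\mu_0\triangleq0$) and $\sigma$ is the permutation
\[
\cdots\to6\to4\to2\to1\to3\to5\to\cdots.
\]
It has no periodic point. So $\langle N^{n+1}\ell_1,\ell_1\rangle=0$ and $\|N^{n+1}\|\le\exp(-\frac T2\sum_{m=1}^n\mu_m)$. Now $\mu_m\ge\lambda_{pm-1}$ and $(H_1)$ yield (iii).
\end{proof}

We call a feedback $K$ \emph{compatible} if $K=K_1$ on $[T/2,T]$ and $\Pi P_K=N\Pi$. Lemma \ref{real}(iii) gives the following rule.
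\begin{itemize}
\item[$(\ast)$] Let $K$ be compatible, $0<\tau\le T/2$ and $E=\Phi_K(\tau,0)$. If $F$ has range in $Y_0$ and sufficiently small trace norm, then $P_K(I+FE)$ is the Poincar\'e map of a compatible feedback.
\end{itemize}
Although we want to remove all multipliers, we first make sure that there are many of them. This will make the residues of $1/\det(I-zP)$ very small.

\begin{lemma}\label{many}
There is $c_2>0$, independent of $p$, so that for each $p\ge2$ some compatible feedback $K_2$ has the following property. The map $P_2$ has infinitely many multipliers, and, ordered by nonincreasing modulus, they satisfy
\begin{equation}\label{twosided}
C^{-1}e^{-c_2k^\beta}\le|d_k|\le Ce^{-c_1k^\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E\triangleq\Phi_1(T/2,0)$, $H\triangleq EP_1=\Phi_1(3T/2,0)$ and $F\triangleq(I-\Pi)H^*$. By \eqref{upper}, $F$ is of trace class. The function
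\[
\chi_k(a)\triangleq\tr\wedge^k(P_1+aP_1FE)
\]
is a polynomial of degree at most $k$. Its coefficient of $a^k$ is
\[
\tr\wedge^k\bigl(H(I-\Pi)H^*\bigr)\ge\bigl\|\wedge^k\bigl(H(I-\Pi)\bigr)\bigr\|^2.
\]
Take a $k$-dimensional subspace $S\subset Y_0\cap\spn\{e_1,\dots,e_{2k}\}$. By Lemma \ref{ladder}(i), Lemma \ref{vol} applies to it with $b=b_0$, and $q(0)\le k\lambda_{2k}$. Hence $v(3T/2)\ge e^{-C_1k^{1+\beta}}$, with $C_1$ independent of $p$. So the leading coefficient of $\chi_k$ is at least $e^{-2C_1k^{1+\beta}}$.

The real numbers within distance $k^{-3}$ of a root of $\chi_k$ form a set of measure at most $2k^{-2}$. By the Borel--Cantelli lemma, almost every $a\in\mathbb R$ satisfies
\begin{equation}\label{chi}
|\chi_k(a)|\ge k^{-3k}e^{-2C_1k^{1+\beta}}\ge e^{-3C_1k^{1+\beta}}\qquad\text{for all large }k.
\end{equation}
Fix such an $a$, so small that $(\ast)$ gives a compatible $K_2$ with $P_2=P_1(I+aFE)$.

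By \eqref{det1}, $\chi_{2k}(a)$ is the sum of all products of $2k$ multipliers of $P_2$ with distinct indices. So \eqref{chi} shows that there are infinitely many multipliers. In each product at least $k$ indices $j$ exceed $k$, and for these $|d_j|\le|d_k|^{1/2}|d_j|^{1/2}$. Using \eqref{upper}, we obtain
\[
|\chi_{2k}(a)|\le|d_k|^{k/2}\prod_j\bigl(1+|d_j|+|d_j|^{1/2}\bigr)\le C|d_k|^{k/2}.
\]
With \eqref{chi}, this gives \eqref{twosided} for $c_2\triangleq3\cdot2^{2+\beta}C_1$.
\end{proof}

Next we separate the multipliers from each other.

\begin{lemma}\label{sep}
There is $c_3>0$, independent of $p$, so that for each $p\ge2$ some compatible feedback $K_3$ has the following property. The multipliers $d_k$ of $P_3$ are simple, they satisfy \eqref{twosided} when suitably numbered, and for small $|z|$,
\begin{equation}\label{pf}
\frac1{\det(I-zP_3)}=\sum_{k\ge1}\frac{r_k}{1-zd_k},\qquad\text{where }\ |r_k|\le Ce^{-c_3k^{1+\beta}}.
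\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ with $c_2\theta^\beta\le c_1/2$, and put $c_3\triangleq\theta c_1/5$.

\emph{Step 1. A triangular form.} Denote the multipliers of $P_2$ by $\hat d_k$. The real Schur forms of $P_2$ on its spectral subspaces give real subspaces $\{0\}=S_0\subset S_1\subset\cdots$ with $P_2S_i=S_i$ and the following property. The operator $Q_i$ induced by $P_2$ on $Z_i\triangleq S_i\ominus S_{i-1}\cong S_i/S_{i-1}$ is either one-dimensional, or two-dimensional with nonreal eigenvalues; and the eigenvalues of $Q_1,Q_2,\dots$ are all the $\hat d_k$, by nonincreasing modulus. Let $i(k)\le k$ be the index of the block containing $\hat d_k$.

Since $P_2S_i=S_i$, we have $S_i\subset V$. Also $N\Pi S_i=\Pi S_i$, and $N$ has no nonzero eigenvalue. Hence $S_i\subset Y_0$.

\emph{Step 2. A short time window.} Apply Lemma \ref{vol} to $K_2$ and $S_i$, noting that $\dim S_i\le2i$. Here $v(T)=|\det(P_2|_{S_i})|\ge e^{-Ci^{1+\beta}}$ by \eqref{twosided}. So \eqref{volineq} gives $\int_0^Tq\le Ci^{1+\beta}$. The function $q$ is $T$-periodic, so $\max q\le e^{b^2T/2}\min q\le Ci^{1+\beta}$. By \eqref{volineq} again,
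\[
v(\tau)\ge\exp(-C_2\tau i^{1+\beta}),\qquad\text{with $C_2$ independent of $\tau$ and $i$}.
\]
Fix $\tau\in(0,T/2]$ so that
\begin{equation}\label{tau}
2C_2\tau\theta^{-1-\beta}\le\theta c_1/12.
\end{equation}
Let $E\triangleq\Phi_2(\tau,0)$, and let $\pi_i$ be the orthogonal projection onto $ES_i\ominus ES_{i-1}$. Then $E_i\triangleq\pi_iE|_{Z_i}$ is an isomorphism onto that space. Put $\gamma_i\triangleq|\det E_i|/(1+\|E\|)^2$. Since $\dim Z_i\le2$ and $v(\tau)=\prod_{l\le i}|\det E_l|$, we have
\begin{equation}\label{gamma}
\gamma_i\le1,\qquad\gamma_i\|E_i^{-1}\|\le1,\qquad\prod_{l\le i}\gamma_l\ge\exp(-C_2\tau i^{1+\beta}-Ci).
\end{equation}

\emph{Step 3. Moving the blocks independently.} Let $\delta_i\triangleq\varepsilon i^{-2}\gamma_i$ with $\varepsilon\in(0,1/4]$. Given $G_i\in\mathcal L(Z_i)$ with $\|G_i\|\le4\delta_i$, define
\[
F\triangleq\sum_iG_iE_i^{-1}\pi_i.
\]
It has range in $Y_0$ and trace norm at most $16\varepsilon$. Fix $\varepsilon$ so small that $(\ast)$ applies to every such $F$, and let $P_3\triangleq P_2(I+FE)$.

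The operator $FE$ leaves each $S_i$ invariant and induces $G_i$ on $S_i/S_{i-1}$. If $G_i=0$ for all $i>n$, then $P_3$ and $P_2$ induce the same operator on $Y/S_n$. In that case,
\[
\det(I-zP_3)=\prod_i\det\bigl(I-zQ_i(I+G_i)\bigr).
\]
By continuity in the trace norm, this identity holds in general. So the multipliers $d_k$ of $P_3$ are the eigenvalues of the blocks $Q_i(I+G_i)$. We number them block by block.

\emph{Step 4. Separation.} We take $I+G_i=e^{\sigma_i}$ on a one-dimensional block. On a two-dimensional block we take $I+G_i=e^{\sigma_i}\diag(e^{t_i},e^{-t_i})$ in an orthonormal basis. If $0\le\sigma_i\le\delta_i$ and $|t_i|\le\delta_i$, then $\|G_i\|\le4\delta_i$.

To choose $t_i$, let $\rho\triangleq(\det Q_i)^{1/2}$ and $\vartheta(t)\triangleq\tr\bigl(Q_i\diag(e^t,e^{-t})\bigr)/(2\rho)$. The eigenvalues of $Q_i\diag(e^t,e^{-t})$ are $\rho(\vartheta\pm\sqrt{\vartheta^2-1})$, and $\vartheta(0)^2<1$. If $\vartheta(0)^2\le1-\delta_i^2/4$, take $t_i=0$. Otherwise, the identity $\vartheta(t)+\vartheta(-t)=2\vartheta(0)\cosh t$ gives
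\[
\max\vartheta(\pm\delta_i)^2\ge(1-\delta_i^2/4)(1+\delta_i^2)\ge1+\delta_i^2/4,
\]
and we take $t_i$ with $\vartheta(t_i)^2=1+\delta_i^2/4$. In both cases the two eigenvalues have moduli in $[\rho/2,2\rho]$, and their distance is at least $\delta_i\rho$. Hence, for any choice of the $\sigma_i$, we have $1/2\le|d_k/\hat d_k|\le3$, so \eqref{twosided} persists. Also $|1-d_j/d_k|\ge\delta_i/2$ when $j\ne k$ both belong to block $i$.

Now choose the $\sigma_i$ independently and uniformly in $[0,\delta_i]$. If $i(j)\ne i(k)$, then $\ln|d_j/d_k|$ is almost surely nonzero, and the event
\[
\bigl|\ln|d_j/d_k|\bigr|\le\delta_{i(j)}(jk)^{-2}
\]
has probability at most $2(jk)^{-2}$. Almost surely only finitely many of these events occur. Since $|1-w|\ge\frac12\min\{1,|\ln|w||\}$, we can fix the $\sigma_i$ and $c\in(0,1)$ so that
\begin{equation}\label{gap}
|1-d_j/d_k|\ge c\,\gamma_{i(j)}\,j^{-4}k^{-2}\qquad\text{for all }j\ne k.
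\end{equation}

\emph{Step 5. The residues.} For each $n$,
\begin{equation}\label{pfn}
\prod_{k\le n}\frac1{1-zd_k}=\sum_{k\le n}\frac{r_{k,n}}{1-zd_k},\qquad\text{where }\ \frac1{r_{k,n}}=\prod_{j\le n,\ j\ne k}\Bigl(1-\frac{d_j}{d_k}\Bigr).
\end{equation}
Let $k$ be large and $n\ge k$. We bound the modulus of the last product from below, in three ranges.
\begin{itemize}
\item If $j\le\theta k$, then $|d_j/d_k|\ge ce^{c_1k^\beta/2}$ by \eqref{twosided}. These factors contribute at least $\exp(\lfloor\theta k\rfloor c_1k^\beta/3)$.
\item If $j\ge k/\theta$, then $|d_j/d_k|\le Ce^{-c_1j^\beta/2}$. These factors contribute at least $1/2$.
\item By \eqref{gap}, \eqref{gamma} and \eqref{tau}, the remaining factors contribute at least
\[
e^{-Ck\ln k}\prod_{l\le k/\theta}\gamma_l^2\ge\exp\bigl(-\theta c_1k^{1+\beta}/12-Ck\ln k\bigr).
\]
\end{itemize}
Thus $|r_{k,n}|\le e^{-c_3k^{1+\beta}}$ for all large $k$, uniformly in $n\ge k$. For each fixed $k$, the numbers $r_{k,n}$ have a finite limit $r_k$, because $\sum_j|d_j|<\infty$ and no factor vanishes. Dominated convergence in \eqref{pfn} gives \eqref{pf}.
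\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The constants $c_0,c_2,c_3$ do not depend on $p$. Put $C_3\triangleq2c_2(4c_2/c_0)^{1/\beta}$, and fix $p\ge2$ with $C_3/p\le c_3/3$. Let $K_3$ be given by Lemma \ref{sep}, and write $P\triangleq P_3$. We will find $x,\eta\in Y$ so that $(I+x\otimes\eta)P$ has no multiplier and is the Poincar\'e map of a feedback.

\emph{Step 1. The adjoint eigenvectors are not too close to $L$.} Let $\psi_k$ be a complex unit vector with $P^*\psi_k=d_k\psi_k$. Since $P^*=N^*$ on $L$,
\[
(N^*-d_k)\Pi\psi_k=-(P^*-d_k)(I-\Pi)\psi_k.
\]
The spectrum of $N$ is $\{0\}$, so
\[
1\le\bigl(1+2\|P\|\,\|(N^*-d_k)^{-1}\|\bigr)\,\|(I-\Pi)\psi_k\|.
\]
For large $k$ we have $|d_k|^{-1}\le e^{2c_2k^\beta}$. By considering whether or not $c_0p^\beta n^\beta\ge4c_2k^\beta$, we see that
\[
2c_2k^\beta n\le\tfrac12c_0p^\beta n^{1+\beta}+C_3k^{1+\beta}/p\qquad\text{for all }n\ge0.
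\]
The Neumann series and Lemma \ref{ladder}(iii) then give $\|(N^*-d_k)^{-1}\|\le C\exp(4c_2k^\beta+C_3k^{1+\beta}/p)$. By the choice of $p$,
\begin{equation}\label{angle}
\|(I-\Pi)\psi_k\|\ge ce^{-c_3k^{1+\beta}/2}\qquad\text{for all }k.
\end{equation}

\emph{Step 2. The vector $x$.} On $[T/2,T]$ we have $K_3=K_1$. With $g_0$ from Lemma \ref{ladder}(iv), put $x_0\triangleq\int_{T/2}^T\Phi_1(T,s)Bg_0\,ds$. We look for $x=x_0+P\zeta$ with $\zeta\in Y_0$ small.

Let $m_k$ be the maximum of $|\langle z,\psi_k\rangle|$ over real unit vectors $z\in Y_0$, attained at $z_k$. Then $m_k\ge\|(I-\Pi)\psi_k\|/\sqrt2$. As in \cite{Sokal}, we set $\zeta\triangleq\varepsilon\sum_{k\ge1}\pm3^{-k}z_k$ and choose the signs inductively. By the triangle inequality, the $k$-th sign can be chosen so that the $k$-th partial sum $\zeta_k$ satisfies
\[
|\langle x_0,\psi_k\rangle+d_k\langle\zeta_k,\psi_k\rangle|\ge\varepsilon3^{-k}|d_k|m_k.
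\]
Since $\|\zeta-\zeta_k\|\le\varepsilon3^{-k}/2$, it follows that
\begin{equation}\label{xpsi}
|\langle x,\psi_k\rangle|\ge\tfrac\varepsilon23^{-k}|d_k|m_k\qquad\text{for all }k.
\end{equation}
We have $P\zeta=\Phi_1(T,T/2)\Phi_3(T/2,0)\zeta$ and $\|\zeta\|\le\varepsilon$. So for small $\varepsilon>0$, Lemma \ref{real}(i) gives $g\in L^\infty(T/2,T;U)$ with
\begin{equation}\label{g}
x=\int_{T/2}^T\Phi_1(T,s)Bg(s)\,ds,\qquad\|B(g-g_0)\|_{L^\infty}\le\tfrac12.
\end{equation}
Finally, $\Pi x=\Pi x_0=\frac T2\ell_1$. Hence Lemma \ref{ladder}(iii) gives
\begin{equation}\label{wander}
\langle P^nx,\ell_1\rangle=\tfrac T2\langle N^n\ell_1,\ell_1\rangle=0\qquad\text{for all }n\ge1.
\end{equation}

\emph{Step 3. The vector $\eta$.} By \eqref{pf}, \eqref{twosided}, \eqref{angle} and \eqref{xpsi}, the series in
\[
\eta_0\triangleq-\operatorname{Re}\sum_k\frac{r_k}{\langle x,\psi_k\rangle}\psi_k
\]
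converges absolutely. Put $\eta\triangleq\eta_0+\gamma\ell_1$, where $\gamma>0$ is chosen in Step 4. The numbers $\sum_kr_kd_k^n$ are the Taylor coefficients of $1/\det(I-zP)$, so they are real. With \eqref{wander}, we get $\langle P^nx,\eta\rangle=-\sum_kr_kd_k^n$ for $n\ge1$. Let $P_4\triangleq(I+x\otimes\eta)P$. For small $|z|$, the determinant formula for rank-one perturbations gives
\begin{equation}\label{one}
\det(I-zP_4)=\det(I-zP)\Bigl(1-\sum_{n\ge1}z^n\langle P^nx,\eta\rangle\Bigr)=1.
\end{equation}
By analyticity, $\det(I-zP_4)=1$ for all $z\in\mathbb C$, whatever the value of $\gamma$.

\emph{Step 4. Realization by a feedback.} We apply Lemma \ref{real}(ii) to $K_3$ on $[T/2,T]$, with $G(t)\triangleq g(t)\otimes\eta$. Then
\[
X(t)=\xi(t)\otimes\eta,\qquad\text{where }\ \xi(t)\triangleq\int_{T/2}^t\Phi_1(T,s)Bg(s)\,ds.
\]
We need $1+\langle\xi(t),\eta\rangle\ne0$ on $[T/2,T]$. For $\gamma=0$ this would fail at $t=T$, since $\langle x,\eta_0\rangle=-\sum_kr_k=-1$. This is the reason for the shift in Lemma \ref{ladder}. By part (iv) of that lemma and \eqref{g},
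\[
\langle\xi(t),\ell_1\rangle\ge\tfrac12(t-T/2),\qquad|\langle\xi(t),\eta_0\rangle|\le C(t-T/2).
\]
So for large $\gamma$, we have $\langle\xi(t),\eta\rangle\ge0$ on $[T/2,T]$. Hence $P_4$ is the Poincar\'e map of a feedback $K_4$ of order $\alpha$.

\emph{Step 5. Decay.} By \eqref{one}, \eqref{det2} and \eqref{upper}, the function $(I-zP_4)^{-1}$ is entire, and
\[
\|(I-zP_4)^{-1}\|\le\prod_k\bigl(1+C|z|e^{-c_1k^\beta}\bigr)\le\exp\bigl(C_4(\ln|z|)^{1+1/\beta}\bigr)\qquad\text{for }|z|\ge e.
\]
Cauchy's estimate on the circle $\ln|z|=(n/(2C_4))^\beta$ gives $\|P_4^n\|\le e^{-cn^{1+\beta}}$ for large $n$. Since $\Phi_4$ is periodic and locally bounded, \eqref{decay} follows.
\end{proof}

One more lemma is needed for the necessity of the resonance inequality. Put
\[
\Gamma_\nu(t)\triangleq e^{-t(\Lambda-\nu)}\bigl(I+e^{-T(\Lambda-\nu)}\bigr)^{-1},\qquad0\le t\le T.
\]

\begin{lemma}\label{obs}
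Suppose that $(H_1)$--$(H_2)$ hold with $D=0$. There is $\nu_0$, depending only on $A$, with the following property. Let $T>0$ and $\nu\ge\nu_0(1+1/T)$, and suppose that
\begin{equation}\label{small}
\kappa\int_0^T\|\Gamma_\nu(t)B\|\,dt\le\frac1{17}.
\end{equation}
Then no bounded $T$-periodic feedback of gain at most $\kappa$ achieves the rate $\nu+(\ln5)/T$.
\end{lemma}

\begin{proof}
Suppose that $K$ does. Then $e^{\nu T}P_K$ has spectral radius at most $1/5$. So the compact operator $R\triangleq I-(I+e^{\nu T}P_K)^{-1}$ has spectral radius at most $1/4$.

Given $z\in Y$, let $w(t)\triangleq e^{\nu t}\Phi_K(t,0)(I-R)z$. Then $w'=-(\Lambda-\nu)w+BKw$ and $w(0)+w(T)=z$. Therefore
\[
w(t)=\Gamma_\nu(t)z+\int_0^t\Gamma_\nu(t-s)BK(s)w(s)\,ds-\int_t^T\Gamma_\nu(t-s+T)BK(s)w(s)\,ds.
\]
Since $\|\Gamma_\nu(t)\|\le1$, \eqref{small} gives $\sup\|w\|\le\frac{17}{16}\|z\|$, and then $\|w(0)-\Gamma_\nu(0)z\|\le\|z\|/16$. In other words,
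\[
\|R-f(\Lambda)\|\le1/16,\qquad\text{where }f(\lambda)\triangleq\bigl(1+e^{T(\lambda-\nu)}\bigr)^{-1}.
\]
Let $Q$ be the spectral projection of $\Lambda$ for $\{\lambda<\nu-3/T\}$, and let $n$ be its rank. Let $F$ be the part of $f(\Lambda)$ on $\{|\lambda-\nu|\le3/T\}$, and let $m$ be its rank. As $e^{-3}<1/16$,
\[
R=Q+S+F,\qquad\text{with }\|S\|\le1/8\text{ and }\|F\|\le1.
\]

On the connected open set $\mathcal D\triangleq\{|\mu|>1/4,\ |\mu-1|>1/4\}\cup\{\infty\}$, we have $\|(\mu-Q-S)^{-1}\|\le8$. The function
\[
h(\mu)\triangleq\det\bigl(I-(\mu-Q-S)^{-1}F\bigr)
\]
is holomorphic there, with $|h|\le9^m$ and $h(\infty)=1$. It has no zero, since $\mu-R$ is invertible. So $m\ln9-\ln|h|$ is a nonnegative harmonic function on $\mathcal D$, equal to $m\ln9$ at $\infty$. Harnack's inequality and the interior gradient estimate give $|h'/h|\le C_5m$ on the circle $|\mu-1|=1/2$, where $C_5$ is an absolute constant.

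Inside this circle, $Q+S$ has exactly $n$ eigenvalues and $R$ has none. By the Weinstein--Aronszajn formula \cite[Section IV.6]{Kato}, the winding number of $h$ along the circle is $-n$. Thus $n\le C_5m$.

By $(H_1)$, the number of eigenvalues below $\lambda$ is asymptotic to a positive multiple of $\lambda^{1/\beta}$. Also $\nu\ge\nu_0$ and $3/T\le3\nu/\nu_0$. So $n>C_5m$ if $\nu_0$ is large enough, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
$(E_3)\Rightarrow(E_1)$. This is Theorem \ref{th2} with $\alpha=0$.

$(E_1)\Rightarrow(E_2)$. A feedback satisfying \eqref{decay} for $D=0$ achieves every rate.

$(E_2)\Rightarrow(E_3)$. Let $\epsilon(\nu)\triangleq\|B^*(I+|\Lambda-\nu|)^{-1}\|$. Statement $(E_3)$ is equivalent to $\inf_{\nu\ge1}\epsilon(\nu)>0$. The function $\epsilon$ is continuous, and it is positive because $B\ne0$ by $(H_3)$. So if $(E_3)$ fails, then $\epsilon(\nu)\to0$ along a sequence $\nu\to\infty$.

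Let $t\in(0,T)$ and $t_*\triangleq\min\{t,T-t\}$. For real $a$ we have $e^{-at}/(1+e^{-aT})\le e^{-|a|t_*}$. Hence
\[
\|\Gamma_\nu(t)B\|\le\min\bigl\{\|B\|,\ \epsilon(\nu)(1+1/t_*)\bigr\}.
\]
Given $T$ and $\kappa$, dominated convergence shows that \eqref{small} holds for some $\nu\ge\nu_0(1+1/T)$. By Lemma \ref{obs}, $(E_2)$ fails.
\end{proof}

\section{Further discussions}

\subsection{On constant feedback and spectral gaps}

The bounded feedback in Theorem \ref{th1} cannot be taken constant in time when $D=0$.

\begin{proposition}\label{static}
Suppose that $(H_1)$--$(H_2)$ hold with $D=0$. There is $C$, depending only on $A$ and $B$, so that $\omega\le C(1+\|K\|)$ whenever a constant $K\in\mathcal L(Y,U)$ achieves the rate $\omega$.
\end{proposition}

\begin{proof}
A constant feedback has every period. Apply Lemma \ref{obs} with $1/T=17(1+\|B\|\|K\|)$ and $\nu=\nu_0(1+1/T)$.
\end{proof}

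For general $D$, the spectral gap condition from the theory of inertial manifolds (see \cite{EKZ}) gives an obstruction. We include the short classical argument.

\begin{proposition}\label{gaps}
Suppose that $(H_1)$--$(H_2)$ hold, that $\alpha\in[0,1/2]$, and that
$\sup_k(\lambda_{k+1}-\lambda_k)/\lambda_{k+1}^\alpha=\infty$. Then for each $\kappa$, the rates achieved by feedbacks of order $\alpha$ and gain at most $\kappa$ are bounded above.
\end{proposition}

\begin{proof}
Let $b\triangleq\sup_t\|D(t)\|+\kappa\|B\|$. Take for $\nu$ the midpoint of a gap so large that
\[
\delta\triangleq b\max_j\frac{\lambda_j^\alpha}{|\lambda_j-\nu|}=\frac{2b\lambda_{k+1}^\alpha}{\lambda_{k+1}-\lambda_k}<1.
\]
Let $K$ have order $\alpha$ and gain at most $\kappa$. The Poincar\'e map of $y'=(A+sD_K)y$ is compact, and it is norm continuous in $s\in[0,1]$ by the energy estimate. So its spectral radius is continuous in $s$. At $s=0$ it equals $e^{-\lambda_1T}>e^{-\nu T}$.

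Suppose that it equals $e^{-\nu T}$ for some $s$. Then there are $\vartheta\in\mathbb R$ and a nonzero $T$-periodic $w$ with $w'+(\Lambda-\nu+i\vartheta)w=sD_Kw$. Expanding in Fourier series gives $\|\Lambda^\alpha w\|_{L^2(0,T;Y)}\le\delta\|\Lambda^\alpha w\|_{L^2(0,T;Y)}$, which is impossible. Hence the spectral radius of $P_K$ exceeds $e^{-\nu T}$, and $K$ does not achieve the rate $\nu$.
\end{proof}

\subsection{Connection with detectability}\label{sub-det}

By \cite[Theorem 1.1]{Xu}, periodic stabilization is equivalent to the existence of $\delta\in(0,1)$, $n\in\mathbb N^+$ and $C>0$ so that all solutions of $\varphi'=-(A+D(t)^*)\varphi$ satisfy
\[
\|\varphi(0)\|\le\delta\|\varphi(nT)\|+C\|B^*\varphi\|_{L^2(0,nT;U)}.
\]
For the heat equation on a cube, this holds even with $\delta=0$, in every dimension. By Theorem \ref{th3}, therefore, no inequality implied by null controllability can guarantee that one bounded feedback achieves all rates. Conversely, the resonance inequality concerns only one vector at each level, and it is used together with $(H_3)$.

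Our results have a dual form. Let $K$ be a bounded feedback satisfying \eqref{decay}, and extend $D$ and $K$ periodically to $\mathbb R$. Consider
\[
z'=(A+D(-t)^*)z,\qquad w=B^*z,
\]
together with the observer $\hat z'=(A+D(-t)^*)\hat z+K(-t)^*(B^*\hat z-w)$. The error $\hat z-z$ has the evolution system $\Phi_K(-s,-t)^*$. So one bounded periodic output injection makes the error decay as in \eqref{decay}.

\subsection{Example: the heat equation}

\begin{proof}[Proof of Theorem \ref{th3}]
Take $A=\triangle-I$ with the Dirichlet condition. Let $D(t)$ be multiplication by $1-a(\cdot,t)$, and let $B$ be extension by zero from $\mathcal O$. Weyl's law gives $(H_1)$ with $\beta=2/d$, and $(H_2)$ is clear. The heat equation with a bounded potential is null controllable from $\mathcal O$ on every time interval, with controls bounded in space and time. See \cite{FZ} for $C^2$ domains and \cite[Theorem 1.1 and Section 3]{PW} for convex domains. So $(H_3)$ holds.

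(i) Fix $\phi\in C_c^\infty(\mathcal O)$ with $\|\phi\|=1$. For each $\nu\ge1$, one of the functions $\phi\cos(\sqrt\nu x_1)$ and $\phi\sin(\sqrt\nu x_1)$ has norm at least $1/\sqrt2$. Call it $\psi$. Then $\|B^*\psi\|=\|\psi\|$ and $\|(A+\nu)\psi\|\le C\sqrt\nu$. So \eqref{res} holds with $\alpha=1/2$, and Theorem \ref{th2} gives \eqref{heatdecay}. When $d=1$, the gap $\lambda_{k+1}-\lambda_k$ is comparable to $\lambda_{k+1}^{1/2}$. Hence Proposition \ref{gaps} excludes every order $\alpha<1/2$.

(ii) The functions $\psi_n\triangleq\prod_{i=1}^d\sin(n_ix_i)$, $n\in(\mathbb N^+)^d$, satisfy $\Lambda\psi_n=(1+|n|^2)\psi_n$. The set $\mathcal O$ contains a product of intervals, and $\inf_{j\ge1}\int_I\sin^2(jx)\,dx>0$ for every nondegenerate interval $I$. Therefore $\|B^*\psi_n\|\ge c\|\psi_n\|$ for all $n$.

By the three-square theorem, every positive integer congruent to $3$ modulo $8$ is a sum of three squares. These squares are necessarily odd, and hence positive. Taking $n_i=1$ for $i>3$, we see that each $\nu\ge1$ lies within distance $d+8$ of an eigenvalue. So \eqref{res} holds with $\alpha=0$, and Theorem \ref{th2} applies.

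(iii) For $d=1$ the gaps are clearly unbounded. For $d=2$, take distinct primes $p_1,\dots,p_m$ congruent to $3$ modulo $4$. By the Chinese remainder theorem, there is $l\in\mathbb N^+$ with $l+j\equiv p_j\pmod{p_j^2}$ for $1\le j\le m$. None of the integers $l+1,\dots,l+m$ is a sum of two squares. Thus the gaps are unbounded for $d=2$ as well, and Proposition \ref{gaps} with $\alpha=0$ completes the proof.
\end{proof}

\end{document}
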